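# When Is a Recommendation Good News? Incentivized Exploration with Stochastic Covariates and Unknown Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems learn from users whose beliefs they rarely know. We ask whether a platform can explore so that recommending a product never lowers a user's opinion of it relative to another, whatever independent prior she holds. In the linear model with stochastic covariates of Li, Cheng and Dai (2026), we determine the minimax regret of such *good-news* mechanisms up to logarithmic factors, for every covariate distribution. Without covariates it is $\sqrt T$. With three products and a single continuous covariate it is $T^{2/3}$. With two products the geometry of the population matters: the regret is $\sqrt T$ on a cube and $T^{(2k-2)/(3k-1)}$ on a ball of dimension $k\ge3$. One mechanism, a personalized form of inverse gap sampling, attains all these rates and meets the constraint exactly in every round. The $T^{2/3}$ barrier persists under ordinary Bayesian incentive compatibility for users who are initially indifferent. Under an extra incentive budget $\epsilon$, the worst-case rate is $\sqrt T+\min\{\epsilon^{-2},T^{2/3}\}$.

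## 1 Introduction

A platform learns about a product only when users agree to try it. A user decides by treating the recommendation as evidence, and what it tells her depends on her prior. The theory of incentivized exploration (Kremer et al., 2014; Mansour et al., 2020) therefore tunes the mechanism to a common prior.

Li, Cheng and Dai (2026) study this problem with user covariates sampled online. Their model has two notable features: incentive budgets are personal and unknown, and prior covariances grow from one user to the next (their Assumption 4). Their mechanism nevertheless uses the prior. A platform that cannot track such beliefs has two coupled objectives:

- *learning:* keep regret small;
- *credibility:* ensure that no user, whatever her prior, reads a recommendation as evidence against the recommended product.

The second objective guarantees that anyone who would accept a random suggestion also accepts the platform's. To our knowledge its cost has not been studied.

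**Table 1: Comparison with prior work.**

| Work | Covariates | Knowledge of beliefs | Guarantee |
|---|---|---|---|
| Mansour et al. (2020), detail-free version | No | Order of prior means, some constants | Exact, common prior |
| Sellke and Slivkins (2023) | No | The prior | Exact, common prior |
| Li et al. (2026) | Stochastic | The prior | Budget $\epsilon$ |
| Ramalingam et al. (2026) | No | Feasibility conditions | Approximate, arrival times uncertain |
| **This paper** | Stochastic | Independence across products | Exact good news, arrival times known |

Our contributions fall into three parts.

1. We characterize good-news mechanisms and construct one, the *good-news recommender* (GNR). It is exactly incentive compatible for all independent priors with equal means at once. For this class of priors, Sellke and Slivkins (2023) prove incentive compatibility of Thompson sampling when it is given the prior and there are no covariates.
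2. We prove that GNR is minimax optimal, up to logarithms, for every covariate distribution. With three or more products the optimal regret depends only on the atoms of that distribution. In effect, different user types can share a uniformly randomized trial and nothing more.
3. We find the optimal rates under two weaker requirements. One of them yields a matching lower bound for a price of order $\epsilon^{-2}$, the order that appears as an upper bound in Li et al. (2026).

**Notations.** We write $[K]=\{1,\dots,K\}$, $|\cdot|$ for the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $\iota=(1,0,\dots,0)\in\mathbb R^d$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## 2 Problem Formulation

There are $K\ge2$ products with unknown parameters $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$. Covariates lie in a Borel set $\mathcal X\subset\mathbb R^d$ and have first coordinate $1$, so $d=1$ is the model without covariates. In round $t\in[T]$:

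1. A user arrives with covariate $x_t$, drawn independently from a known law $P$ on $\mathcal X$.
2. The platform sees $x_t$ and the history, and recommends $I_t\in[K]$. The user knows the mechanism and sees only $t$, $x_t$ and $I_t$.
3. If she complies, the platform observes $\mu_{I_t}(x_t)+\eta_t$, where $\mu_i(x)=x^\top\beta_i$ and the $\eta_t$ are independent $N(0,1)$.

As usual, incentives are evaluated assuming that earlier users complied. Let $p_t(i\mid x;\beta)$ be the probability that $I_t=i$ when $x_t=x$, averaged over the history.

A *belief* is a law for $\beta$ with finite means under which $\beta_1,\dots,\beta_K$ are independent. Different users may hold different beliefs. For a user who knows her covariate, the dynamic Bayesian incentive compatibility constraint ($\epsilon$-DBIC) of Li et al. (2026) is
$$\mathbb E[\mu_i(x)-\mu_j(x)\mid x_t=x,\ I_t=i]\ge-\epsilon .$$

**Definition 1 (Good news).** A mechanism is *good news* if, for every belief and all $t,x,i,j$ such that $i$ is recommended with positive probability,
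$$\mathbb E[\mu_i(x)-\mu_j(x)\mid x_t=x,\ I_t=i]\ \ge\ \mathbb E[\mu_i(x)-\mu_j(x)].\tag{1}$$

Under (1), every user whose budget covers the spread of her own prior means satisfies DBIC. The platform needs to know neither the budget nor the belief. Call a belief *neutral at $x$* if $\mathbb E\mu_1(x)=\dots=\mathbb E\mu_K(x)$. A user with such a belief needs no budget.

As there is no common prior, we use worst-case regret. Let $G_i(x)=\max_j\mu_j(x)-\mu_i(x)$, and let $\mathcal B=\{\beta:|\mu_i(x)|\le1\text{ for all }i,x\}$. Define
$$\mathrm{Reg}(\beta)=\mathbb E_\beta\sum_{t=1}^TG_{I_t}(x_t),\qquad R_T^*=\inf_{\text{good news}}\ \sup_{\beta\in\mathcal B}\mathrm{Reg}(\beta).$$
An instance is *flat* if every $\beta_i$ is a multiple of $\iota$, so that covariates have no effect on rewards.

> **Key challenge.** An adaptive platform knows more about a product when other users like it. Its recommendation to one user thus reflects the product's value to others, and under some beliefs this makes the recommendation bad news. The platform must adapt without letting this dependence show.

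## 3 Algorithms

GNR flips one secret coin before round 1. With probability $1-1/T$ it runs a *learning branch*, which imitates a good-news target rule up to a tiny error. Otherwise it runs a *correction branch*, which cancels that error. Below, $B$ and $\phi_0$ are the constants of Assumption 1.

### 3.1 Resolution Profiles

A *profile* is a measurable map $\Delta:\mathcal X\to[T^{-1/2},1]$. It specifies the accuracy with which each user is served. With $X\sim P$, put
$$\kappa(\Delta,G)=\min\Big\{1,\frac{\Delta}{\min\{1,G\}}\Big\},\qquad V_i(\beta)=T\,\mathbb E\big[\kappa(\Delta(X),G_i(X))\,XX^\top\big],$$
where $\kappa(\Delta,0)=1$. These are inverse gap weights with a personal spread parameter $1/\Delta(x)$. The matrix $V_i(\beta)$ is the information they collect about product $i$.

**Definition 2.** A profile is *admissible* if, for all $\beta\in\mathbb R^{Kd}$, $i\in[K]$ and $x\in\mathcal X$,
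$$\|x\|_{V_i(\beta)^{-1}}\le4\max\{\Delta(x),G_i(x)\}.\tag{2}$$

GNR takes an admissible profile as input.

### 3.2 Learning Branch

Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$. Let $c_0$ be the largest power of $1/2$ not exceeding $\phi_0/(32KB^2)$. For a sufficiently large constant $C_1\ge20\sqrt{2K}$, set
$$L=\sqrt{10\log T},\quad A=C_1L,\quad n_m=c_02^m,\quad \Delta_m(x)=A\sqrt{T/n_m}\,\Delta(x).$$
Let $m_0$ be the last epoch with $n_m\le A^2$. Recommendations are uniform through epoch $m_0$, which takes $O(\log T)$ rounds. In each epoch $m\ge m_0$, only the first $n_m$ observations are *kept*.

For a user $x$ in epoch $m>m_0$, draw a promoted product $U$ uniformly from $[K]$ and $\omega$ uniformly from $(0,1)$. Set $b_U=\Delta_m(x)/\omega$, and $b_i=\Delta_m(x)$ for $i\ne U$. If $b_U\ge1$, recommend $U$. Otherwise the *target rule* recommends the product with the largest score
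$$S_i=\mu_i(x)+b_iN_i/L+3b_U\mathbf 1\{i=U\},\qquad N\sim N(0,I_K).\tag{3}$$
Ties go to the smallest index. Write $p_t^*$ for the recommendation probabilities of the target rule, which is also uniform through epoch $m_0$.

The learning branch imitates (3) as follows. Let $\Lambda_i$ and $\hat\beta_i$ be the Gram matrix and least squares estimate of product $i$, computed from the kept data of epoch $m-1$. Let $v_i=x^\top\Lambda_i^{-1}x$, with $v_i=\infty$ if $\Lambda_i$ is singular. Call $i$ *available* if $v_i\le b_i^2/L^2$. An available product gets the score
$$x^\top\hat\beta_i+\sqrt{b_i^2/L^2-v_i}\;N_i'+3b_U\mathbf 1\{i=U\},\tag{4}$$
where $N'$ is a fresh standard Gaussian vector. Other products get the score $-\infty$. Write $p_t^\circ$ for the resulting probabilities.

### 3.3 Correction Branch

This branch flips a fair coin in each round. On heads it recommends uniformly and records the outcome. On tails it also recommends uniformly, except in the following case.

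For $m>m_0$ let $J_m=B^2n_m$. Let $E_m$ be the event that, in the heads rounds of epoch $m-1$, every product has Gram matrix at least $4J_mI$. This event does not involve $\beta$ or the rewards. On $E_m$, adding independent Gaussian noise to the least squares estimates gives $\tilde\beta\sim N(\beta,I/(4J_m))$. In a tails round of epoch $m$, on $E_m$, the branch recommends $i$ with probability
$$\frac1K+\frac{2(T-1)}{\Pr(E_m)}H_{t,x,i}(\tilde\beta).\tag{5}$$
Here $H_{t,x,i}$ is a uniformly small unbiased estimator of $p_t^*(i\mid x;\beta)-p_t^\circ(i\mid x;\beta)$, constructed in Lemma 2.

**Complexity Analysis.** Given the profile, the learning branch needs $O(K\log T)$ least squares fits. We make no efficiency claim for the correction branch.

## 4 Theory

### 4.1 Regularity Conditions

**Assumption 1.** We have $|x|\le B$ on $\mathcal X$, and $\mathbb E[XX^\top]\succeq\phi_0I$ with $\phi_0>0$.

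This is assumed throughout. Constants $c,C$ depend only on $K,d,B,\phi_0$, and $T$ exceeds such a constant. Beliefs need no non-degeneracy or gap condition.

### 4.2 Structure of Good-News Mechanisms

**Theorem 1 (Locality and Monotonicity).** A mechanism is good news if and only if, for all $t,x,i$,
$$p_t(i\mid x;\beta)=f_{t,i}\big(x;\mu_1(x),\dots,\mu_K(x)\big),$$
where $f_{t,i}$ is nondecreasing in $\mu_i$ and nonincreasing in each $\mu_j$, $j\ne i$.

The platform may use everyone's data. However, the law of a user's recommendation may depend only on her own mean rewards.

### 4.3 Regret Bounds

Let $\mathsf C_T$ be the infimum of $T\,\mathbb E\Delta(X)$ over admissible profiles.

**Theorem 2 (Optimality).** With any admissible profile, GNR is good news and has regret at most $CT\,\mathbb E\Delta(X)\log^{3/2}T$ on $\mathcal B$. For every $P$ and $K$,
$$c\,\mathsf C_T/\log T\ \le\ R_T^*\ \le\ C\,\mathsf C_T\log^{3/2}T .$$

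To evaluate this rate, define the *depth* of a user and the associated cost:
$$D(x)=\inf_{u_2,\dots,u_K\perp x}\Pr\big(u_j^\top X\le0\text{ for all }j\big),$$
$$\Phi_T=\min_{T^{-1/2}\le\rho\le1}\Big\{\rho T+\sqrt T\,\mathbb E\big[(D(X)+\rho)^{-1/2}\big]\Big\}.$$
For $K=2$, $D$ is the halfspace depth of Tukey (1975).

**Theorem 3 (Depth Formula).** We always have $R_T^*\ge c\,\Phi_T/\log T$. Moreover $R_T^*\le C\,\Phi_T\log^{3/2}T$ in each of these cases:

- $K\ge3$, in which case $D(x)=P(\{x\})$;
- $d=1$;
- $K=2$ and $X=(1,W)$ with $W$ uniform on a convex body.

In this formula, $\rho$ is the share of users placed in a uniform trial. The depth $D(x)$ is the smallest share of the population for which a product can be best, given that it is best for $x$.

### 4.4 Weaker Incentive Requirements

Definition 1 is exact and constrains even those comparisons that a user would never act on. The $T^{2/3}$ barrier depends on neither feature. Call a mechanism *$\epsilon$-safe* if, for every belief and all $t,x,i$ such that $i$ is recommended with positive probability,
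$$\max_{j\in[K]}\mathbb E[\mu_j(x)-\mu_i(x)\mid x_t=x,I_t=i]\le\max_{j\in[K]}\mathbb E[\mu_j(x)-\mu_i(x)]+\epsilon .$$
That is, recommending $i$ raises the budget needed to accept $i$ by at most $\epsilon$.

**Theorem 4 (Price of Incentives).** Let $X=(1,W)$ with $W$ uniform on the unit sphere of $\mathbb R^4$.

(a) For $K\ge2$ and $\epsilon\in[0,1]$, the minimax regret of $\epsilon$-safe mechanisms is $\tilde\Theta\big(\sqrt T+\min\{\epsilon^{-2},T^{2/3}\}\big)$. The lower bound uses only two-point beliefs supported in $\mathcal B$.

(b) For $K\ge3$, consider mechanisms that satisfy $0$-DBIC at every $t$ and $x$ for every belief neutral at $x$. Their minimax regret is $\tilde\Theta(T^{2/3})$.

Both upper bounds hold for every $P$.

All lower bounds in Theorems 2–4 already hold on flat instances. The platform pays because users may believe that covariates matter, even when they do not.

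## 5 Examples

**Corollary 1.** Up to logarithmic factors, $R_T^*$ is as follows.

| Covariates | Products | $R_T^*$ |
|---|---|---|
| None | $K\ge2$ | $\sqrt T$ |
| $n$ equally likely types | $K\ge3$ | $\min\{\sqrt{nT},T^{2/3}\}$ |
| Any law without atoms | $K\ge3$ | $T^{2/3}$ |
| Uniform on $[-1,1]^k$ | $K=2$ | $\sqrt T$ |
| Uniform on the unit ball of $\mathbb R^k$, $k\le3$ | $K=2$ | $\sqrt T$ |
| Uniform on the unit ball of $\mathbb R^k$, $k\ge4$ | $K=2$ | $T^{(2k-2)/(3k-1)}$ |

*Proof.* Apply Theorem 3. In the first three rows $D(X)$ equals $1$, $1/n$ and $0$ respectively.

For the cube, a halfspace through $w$ contains half of the largest axis-parallel box centered at $w$. Hence $D\ge\frac12\prod_l(1-|w_l|)$, and $\mathbb E D^{-1/2}<\infty$.

For the ball, the depth at distance $h$ from the boundary is the mass of a cap, which has order $h^{(k+1)/2}$. So $\mathbb E(D+\rho)^{-1/2}$ has the order of $\int_0^1(h^{(k+1)/2}+\rho)^{-1/2}dh$. This is at most logarithmic for $k\le3$. For $k\ge4$ it has order $\rho^{2/(k+1)-1/2}$, and the optimal $\rho$ has order $T^{-(k+1)/(3k-1)}$. ∎

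## 6 Conclusion

Making recommendations good news under every independent prior costs at most logarithmic factors in $T$ when users are identical. With continuous covariates and three products, it raises the optimal regret to that of explore-then-commit. We have not optimized the dependence on $K$ and $d$, and our exact construction uses Gaussian noise of known variance. Sharpening the first and removing the second remain open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Babaioff, Kleinberg, Slivkins (2015). Truthful mechanisms with implicit payment computation. *J. ACM*.
- Babaioff, Sharma, Slivkins (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*
- Chakarov, Cohen, Srebro (2026). On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.
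- Devanur, Kakade (2009). The price of truthfulness for pay-per-click auctions. *EC*.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Kalvit, Slivkins, Gur (2024). Incentivized exploration via filtered posterior sampling. arXiv:2402.13338.
- Kannan, Lovász, Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- Kremer, Mansour, Perry (2014). Implementing the "wisdom of the crowd". *J. Polit. Econ.*
- Li, Cheng, Dai (2026). Incentivized exploration with stochastic covariates: a two-stage mechanism design for recommender system. *ICML*; arXiv:2406.04374.
- Mansour, Slivkins, Syrgkanis (2020). Bayesian incentive-compatible bandit exploration. *Oper. Res.*
- Milgrom (1981). Good news and bad news: representation theorems and applications. *Bell J. Econ.*
- Raghavan, Slivkins, Vaughan, Wu (2018). The externalities of exploration and how data diversity helps exploitation. *COLT*.
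- Ramalingam, Bastani, Roth (2026). Prior-agnostic incentive-compatible exploration. arXiv:2602.20465.
- Schiffer, Sellke (2025). Geometry meets incentives: sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.
- Sellke (2023). Incentivizing exploration with linear contexts and combinatorial actions. *ICML*.
- Sellke, Slivkins (2023). The price of incentivizing exploration. *Oper. Res.*; arXiv:2002.00558.
- Simchi-Levi, Xu (2022). Bypassing the monster. *Math. Oper. Res.*
- Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tukey (1975). Mathematics and the picturing of data. *Proc. ICM*.

## A Related Works

**Incentivized Exploration.** Sellke (2023), Kalvit et al. (2024) and Schiffer and Sellke (2025) treat linear rewards under a common prior. The closest works in aim are Ramalingam et al. (2026) and Chakarov et al. (2026). The former allow correlated and nonstationary beliefs, and obtain approximate equilibria when users are unsure of their arrival times. The latter study undominated actions under a set of priors, with deterministic rewards. Hiding a rare branch inside a mechanism is an idea of Mansour et al. (2020).

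**Information and Mechanism Design.** Milgrom (1981) introduced signals that are favorable under every prior, and Theorem 1 is an elementary analogue of his characterization. Truthful pay-per-click auctions also face a $T^{2/3}$ barrier (Devanur and Kakade, 2009; Babaioff et al., 2014). Randomization removes that barrier (Babaioff et al., 2015), whereas ours holds for randomized mechanisms.

**Bandit Algorithms.** Inverse gap sampling is due to Abe and Long (1999). It was developed by Foster and Rakhlin (2020) and, with doubling epochs, by Simchi-Levi and Xu (2022). Li et al. (2026) brought it to incentivized exploration. Raghavan et al. (2018) study how one group of users affects the regret of another.

**Unbiased Estimation.** Removing Gaussian bias by adding imaginary noise goes back to Stefanski (1989). We combine it with the three-lines theorem to make the estimator small enough to serve as a probability correction.

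## B Good-News Property

For $S\subset[K]$ write $p_t(S\mid x;\beta)=\sum_{i\in S}p_t(i\mid x;\beta)$, and let $\bar p=\frac1T\sum_tp_t$. The chain rule for relative entropy and Pinsker's inequality give, for any mechanism,
$$|p_t(S\mid x;\beta)-p_t(S\mid x;\beta')|\le\frac12\Big(\mathbb E_\beta\sum_{s=1}^T\big(x_s^\top(\beta_{I_s}-\beta'_{I_s})\big)^2\Big)^{1/2}.\tag{6}$$
The same bound holds for $\bar p$. In particular, $p_t$ is continuous in $\beta$.

**Proof of Theorem 1.** Fix $t,x,i$ and write $p(\beta)=p_t(i\mid x;\beta)$. Condition (1) says that $\mathrm{Cov}(p,\mu_i(x)-\mu_j(x))\ge0$.

Suppose $p$ has the stated form. Condition on all coordinates of $\mu(x)$ but one. By independence and Chebyshev's association inequality, $\mathrm{Cov}(p,\mu_i(x))\ge0\ge\mathrm{Cov}(p,\mu_j(x))$ for $j\ne i$.

Conversely, take the uniform belief on two instances $\beta,\beta'$ that differ only in product $k$. Then $(p(\beta)-p(\beta'))\,x^\top(\beta_k-\beta_k')$ is nonnegative if $k=i$ and nonpositive otherwise. If $x^\top\beta_k=x^\top\beta'_k$, apply this with $\beta_k\pm s\iota$ in place of $\beta_k$ and let $s\downarrow0$. Continuity gives $p(\beta)=p(\beta')$. Changing one product at a time completes the proof. ∎

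## C Proof of the Regret Upper Bounds

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1, after whitening). Suppose $\Lambda$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B^2$, and $\mathbb E\Lambda\succeq\lambda I$. Then
$$\Pr(\Lambda\not\succeq\tfrac12\mathbb E\Lambda)\le d\,e^{-\lambda/(8B^2)}.\tag{7}$$

### C.1 Key Lemmas

**Lemma 1.** For all $t,x,i$ and all $\beta\in\mathbb R^{Kd}$, we have $|p_t^*(i\mid x;\beta)-p_t^\circ(i\mid x;\beta)|\le T^{-3}$.

*Proof.* Both rules are uniform through epoch $m_0$, so assume that $t$ is later.

**Step 1 (coupling).** Consider a round of an epoch $m>m_0$. The actions in epoch $m-1$ do not depend on that epoch's reward noise. Given those actions and covariates, the estimates with nonsingular $\Lambda_i$ are therefore independent, with laws $N(\beta_i,\Lambda_i^{-1})$. For available $i$, define $N_i$ so that (3) equals (4). For other $i$, put $N_i=N_i'$. Then $N$ is standard Gaussian given the current $(x,U,\omega)$. The target rule run with this $N$ has law $p^*$.

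Suppose $b_U<1$ and $\max_i|N_i|\le L$. Two facts follow from (3).

- (i) If $G_U(x)<b_U$, then $U$ wins. Indeed, $S_U\ge\mu_U+2b_U>\max_j\mu_j+b_U\ge S_k$ for $k\ne U$.
- (ii) The winner $i$ has $G_i(x)\le5b_i$. Indeed, $\mu_i+4b_i\ge S_i\ge\max_j\mu_j-\Delta_m(x)$.

**Step 2 (a good event).** For $m\ge m_0$ let
$$\Gamma_{m,i}=\sum_{s\text{ kept in epoch }m}\mathbf 1\big\{U_s=i,\ \Delta_m(x_s)/\omega_s>\min\{1,G_i(x_s)\}\big\}\,x_sx_s^\top .$$
In epoch $m_0$ we take $U_s$ to be the uniform recommendation and $\omega_s$ an independent uniform variable. The summands are independent. Since $\Delta_m\ge A/\sqrt{n_m}$ and $n_m>A^2/2$,
$$\mathbb E\Gamma_{m,i}=\frac{n_m}K\,\mathbb E\big[\kappa(\Delta_m(X),G_i(X))XX^\top\big]\succeq\frac{A^2\phi_0}{2K}I .$$
Let $\mathcal G$ be the event that $\Gamma_{m,i}\succeq\frac12\mathbb E\Gamma_{m,i}$ for all $i$ and all epochs $m\ge m_0$ completed before $t$, and that $\max_i|N_i|\le L$ in all coupled rounds up to $t$. By (7) and the Gaussian tail bound, $\Pr(\mathcal G^c\mid x_t=x)\le T^{-3}$ when $C_1$ is large enough.

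**Step 3 (induction).** Work on $\mathcal G$. Suppose that the kept Gram matrices of epoch $m-1$ satisfy $\Lambda_i\succeq\Gamma_{m-1,i}$ for all $i$. This holds for $m-1=m_0$.

Put $a=A\sqrt{T/n_{m-1}}\ge1$. Since $\kappa(a\Delta,G)\ge\kappa(\Delta,G/a)$,
$$\Lambda_i\succeq\frac{n_{m-1}}{2KT}V_i(\beta/a).$$
Applying (2) to the instance $\beta/a$ gives, at every covariate $x'$,
$$\|x'\|_{\Lambda_i^{-1}}\le\frac{4\sqrt{2K}}A\max\{\Delta_{m-1}(x'),G_i(x')\}.$$
Consider a round of epoch $m$ with $b_U<1$, and let $i$ be the target winner. By (ii) and $\Delta_{m-1}=\sqrt2\Delta_m$, the right side is at most $20\sqrt{2K}\,b_i/A\le b_i/L$. So $i$ is available, and the learning branch also selects it. When $b_U\ge1$, both rules select $U$.

By (i), every round counted in $\Gamma_{m,i}$ then recommends $i$. This continues the induction. Hence the two rules agree in round $t$ on $\mathcal G$. ∎

**Lemma 2.** Fix $x$ and a round $t$ in epoch $m>m_0$. There are functions $H_{t,x,i}:\mathbb R^{Kd}\to\mathbb R$ with $\sum_iH_{t,x,i}=0$ and $|H_{t,x,i}|\le2^{(Kd+1)/2}T^{-3/2}$ such that, for every $\beta$ and $\tilde\beta\sim N(\beta,I/(4J_m))$,
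$$\mathbb EH_{t,x,i}(\tilde\beta)=\psi_i(\beta):=p_t^*(i\mid x;\beta)-p_t^\circ(i\mid x;\beta).$$

*Proof.* Write $J=J_m$, and let $\mathrm i$ be the imaginary unit. The learning branch's choice in round $t$ depends on rewards only through the kept rounds of earlier epochs. There are fewer than $n_m$ of these. Changing measure on them gives
$$p_t^\circ(i\mid x;\beta+\zeta)=\mathbb E_\beta\Big[\mathbf 1\{I_t=i\}\exp\sum_s\Big(\eta_sx_s^\top\zeta_{I_s}-\tfrac12(x_s^\top\zeta_{I_s})^2\Big)\ \Big|\ x_t=x\Big].$$
By dominated convergence, the right side is entire in $\zeta\in\mathbb C^{Kd}$. At $\zeta=\mathrm iz$ with $z$ real, its modulus is at most $e^{J|z|^2/2}$.

Given $(U,\omega)$, the target rule uses one Gaussian observation of each $\mu_j(x)$, with variance $b_j^2/L^2\ge1/n_m$. So the same argument and bound apply to $p_t^*$. Thus $\psi_i$ has a unique entire extension, and
$$|\psi_i(\beta+\mathrm iz)|\le2e^{J|z|^2/2}\quad\text{for all real }\beta,z.$$

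The function $\tau\mapsto\psi_i(\beta+\tau z)$ is bounded by $2e^{2J|z|^2}$ on the strip $0\le\operatorname{Im}\tau\le2$. On the real axis it is bounded by $T^{-3}$, by Lemma 1. Hadamard's three-lines theorem gives
$$|\psi_i(\beta+\mathrm iz)|\le\sqrt2\,T^{-3/2}e^{J|z|^2}.$$

Let $Z,Z'$ be independent $N(0,I/(4J))$ vectors, and define $H_{t,x,i}(b)=\operatorname{Re}\mathbb E\psi_i(b+\mathrm iZ)$. The size bound follows from $\mathbb Ee^{J|Z|^2}=2^{Kd/2}$. The functions sum to zero because the $\psi_i$ do.

Finally, the law of $Z'+\mathrm iZ$ is invariant under multiplication by $e^{\mathrm i\theta}$. Averaging over $\theta$ and using the mean value property gives $\mathbb E\psi_i(\beta+Z'+\mathrm iZ)=\psi_i(\beta)$. ∎

### C.2 Proof of Theorem 2: Upper Bound

In the heads rounds of epoch $m-1$, each product has expected Gram matrix at least $2^m\phi_0I/(4K)\succeq8J_mI$. By (7), $\Pr(E_m)\ge1-Kde^{-n_m}\ge1/2$. Lemma 2 then shows that (5) is a probability vector for large $T$. Averaging over the two branches,
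$$p_t=\Big(1-\frac1T\Big)p_t^\circ+\frac1T\Big(\frac1K+(T-1)(p_t^*-p_t^\circ)\Big)=\Big(1-\frac1T\Big)p_t^*+\frac1{KT}.$$
Fix $(t,x,U,\omega,N)$. The target rule's indicator of choosing $i$ depends only on $\mu(x)$. It is nondecreasing in $\mu_i$ and nonincreasing in the other coordinates. By Theorem 1, GNR is good news.

On $\mathcal B$ all gaps are at most $2$. We have $\Pr(b_U\ge1)\le\Delta_m(x)$ and $\mathbb E[b_U\mathbf 1\{b_U<1\}]\le\Delta_m(x)\log T$. By fact (ii), the target rule's expected loss at $x$ in epoch $m$ is at most $C\Delta_m(x)\log T$. Summing,
$$\mathrm{Reg}(\beta)\le C\log T+C\log T\sum_{m:\,2^m\le T}2^mA\sqrt{T/n_m}\;\mathbb E\Delta(X)\le CT\,\mathbb E\Delta(X)\log^{3/2}T.\qquad∎$$

A constant profile has $V_i\succeq T\Delta\phi_0I$, so $\Delta\equiv(B^2/(\phi_0T))^{1/3}$ is admissible. Therefore
$$R_T^*=\tilde O(T^{2/3})\quad\text{for every }P\text{ and }K.\tag{8}$$

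### C.3 Proof of Theorem 3: Upper Bound

Clearly $D(x)\ge P(\{x\})$. If $K\ge3$, take $u_2=-u_3=u$ with $u$ standard Gaussian in $x^\perp$, and take the other $u_j$ to be zero. No other point of $\mathcal X$ is parallel to $x$. By Fubini's theorem, $P(\{x':u^\top x'=0\})=P(\{x\})$ for almost every $u$. Hence $D(x)=P(\{x\})$.

Let $\rho$ attain $\Phi_T$, put $C_2^2=2\max\{d^2,B^2/\phi_0\}$, and set
$$\Delta(x)=\max\big\{\rho,\ C_2/\sqrt{T(D(x)+\rho)}\big\}.$$
For large $T$ this is a profile, and $T\,\mathbb E\Delta(X)\le C\Phi_T$. It remains to check (2).

Fix $\beta,i,x$, and write $G=G_i(x)$ and $V=V_i(\beta)$. If $K\ge3$ or $d=1$, let $Q=\{x\}$. In the convex case let $Q=\{x'\in\mathcal X:\theta^\top x'\le\theta^\top x\}$, where $\theta=\beta_j-\beta_i$ and $j$ is the other product. Put $q=P(Q)$. In all cases, every $x'\in Q$ has $G_i(x')\le G$ and $D(x')\le q$. Moreover,
$$\mathbb E[\mathbf 1_Q(X)XX^\top]\succeq(q/d^2)\,xx^\top .$$
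This is immediate when $Q=\{x\}$ or $q=0$. Otherwise it follows from Kannan et al. (1995, Theorem 4.1): a convex body in $\mathbb R^k$ with centroid zero and identity covariance lies in the centered ball of radius $\sqrt{k(k+2)}$. Here $k=d-1$, so $1+k(k+2)=d^2$.

Let $\delta=C_2/\sqrt{T(q+\rho)}$. Then $\Delta\ge\delta$ on $Q$, and in particular at $x$.

If $q<\rho$, then $V\succeq T\rho\phi_0I$ gives $\|x\|_{V^{-1}}^2\le B^2/(T\rho\phi_0)\le\delta^2$.

If $q\ge\rho$, the weight $\kappa$ is at least $\delta/\max\{\delta,G\}$ on $Q$. Hence
$$\|x\|_{V^{-1}}^2\le\frac{d^2\max\{\delta,G\}}{Tq\delta}\le\delta\max\{\delta,G\}.$$
Either bound implies (2). Thus $\mathsf C_T\le C\Phi_T$, and §C.2 applies. ∎

## D Proof of the Regret Lower Bounds

Let $R$ be the mechanism's worst regret on flat instances in $\mathcal B$. Apply (6) between the flat instances with means $0$ and $\pm he_1$, where $h=1/(2\sqrt T)$. The average probabilities of recommending product 1 under $he_1$ and $-he_1$ differ by at most $1/2$. So $2R\ge Th/2$, and every mechanism satisfies
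$$R\ge\sqrt T/8.\tag{9}$$
In the rest of this section the mechanism is good news, and $\bar f_i=\frac1T\sum_tf_{t,i}$.

### D.1 Proof of Theorem 3: Lower Bound

Suppose $\mu_1=0$ and $\mu_j\ge1$. Form $\mu'$ by replacing $\mu_k$ with $\min\{\mu_k,0\}$ for every $k\ne j$. By Theorem 1,
$$\bar f_1(x';\mu)\le\bar f_1(x';\mu')\le1-\bar f_j(x';\mu')\le1-\bar f_j(x';e_j).$$
The flat instance with means $e_j$ shows that the right side has $P$-mean at most $R/T$.

Fix $x$ and $u_2,\dots,u_K\perp x$. Consider the instance $\beta_1=0$, $\beta_j=Mu_j$. By the preceding bound, the expected number of recommendations of product 1 is at most
$$T\Pr\big(Mu_j^\top X<1\text{ for all }j\big)+KR .$$
Changing $\beta_1$ to $\pm h\iota$ changes $\mu(x)$ from $0$ to $\pm he_1$, whatever $M$ and the $u_j$ are. Apply (6), let $M\to\infty$, and take the infimum over the $u_j$:
$$|\bar f_1(x;\pm he_1)-\bar f_1(x;0)|\le\tfrac h2\sqrt{TD(x)+KR}.$$

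Put $\delta(x)=\frac12(TD(x)+KR)^{-1/2}$, which is at most $1$ by (9). For $0<h\le\delta(x)$, the probabilities of a suboptimal choice at $x$ under the flat instances $\pm he_1$ sum to at least $1/2$. Hence
$$\Pr(\delta(X)\ge h)\le\frac{4R}{Th}\quad(0<h\le1).$$
Integrating over $h\in[1/T,1]$ gives $T\,\mathbb E\delta(X)\le1+4R\log T$.

If $KR>T$, the claim follows from $\Phi_T\le2T$. Otherwise take $\rho=\max\{KR/T,T^{-1/2}\}$. Using (9),
$$\Phi_T\le KR+\sqrt T+2T\,\mathbb E\delta(X)\le CR\log T.\qquad∎$$

### D.2 Proof of Theorem 2: Lower Bound

For $K\ge3$, §C.3 and §D.1 give $\mathsf C_T\le C\Phi_T\le CR\log T$.

For $K=2$ we extract an admissible profile from the mechanism. Let
$$F(x,h)=\bar f_1(x;-he_1)+\bar f_2(x;he_1).$$
This is nonincreasing in $h$, and $\mathbb EF(X,h)\le2R/(Th)$ for $0<h\le1$. Summing over the powers of two in $(T^{-1/2}/2,1]$, define
$$\Delta(x)=\min\Big\{1,\ T^{-1/2}+4\sum_hhF(x,h)\Big\}.$$
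Then $T\,\mathbb E\Delta(X)\le CR\log T$. If $\Delta(x)<1$ and $g\in[T^{-1/2},1]$, rounding $g$ down to a power of two gives
$$F(x,g)\le\Delta(x)/(2g).\tag{10}$$
It follows that $\bar p(1\mid x';\beta)\le\kappa(\Delta(x'),G_1(x'))$ for all $x'$ whenever $\beta_2=0$.

We now check (2). It depends only on the difference of the two parameters, so assume $i=1$ and $\beta_2=0$, and write $V=V_1(\beta)$. If $\Delta(x)=1$, then (2) follows from $V\succeq\sqrt T\phi_0I$. Suppose $\Delta(x)<1$. We may assume $\mu_1(x)\le0$, since otherwise subtracting $\mu_1(x)\iota$ from $\beta_1$ can only decrease $V$ and leaves $G_1(x)=0$.

Let $g=\max\{\Delta(x),G_1(x)\}$ and $v=V^{-1}x/\|x\|^2_{V^{-1}}$. Then $v^\top x=1$ and $v^\top Vv=\|x\|_{V^{-1}}^{-2}$. The parameters $\beta_1+2gv$ and $\beta_1-2gv$ have values at $x$ of at least $\Delta(x)$ and at most $-\Delta(x)$, respectively. By (10), the corresponding values of $\bar p(1\mid x;\cdot)$ differ by at least $1-F(x,\Delta(x))\ge1/2$.

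By (6) and the bound $\bar p\le\kappa$, each of these values is within $g/\|x\|_{V^{-1}}$ of $\bar p(1\mid x;\beta)$. Hence $\|x\|_{V^{-1}}\le4g$. ∎

## E Proof of Theorem 4

### E.1 Key Lemma

For a unit vector $u\in\mathbb R^4$ and $x=(1,w)$, let $z_u(x)=(1-u^\top w)/4\in[0,1/2]$. Fix a nonempty proper subset $S\subset[K]$. In the instance $\beta^{u,h}$, products in $S$ have mean $h-z_u(x)$ and the others have parameter zero. Let $\beta^a$ be the flat instance with mean $a$ on $S$ and zero elsewhere. Let $\mathrm{err}(x;\beta)$ be the $\bar p$-probability of a suboptimal recommendation at $x$.

**Lemma 3.** Let $r>0$ and $a_0\ge0$, and suppose that $\delta:=\max\{4r,a_0\}\le1/2$. Suppose there is a function $F$ such that, whenever $\delta\le|a|\le1$,

- $\mathbb EF(X,a)\le r/|a|$, and
- $\mathrm{err}(x;\beta^{u,h})\le F(x,a)$ for all $x,u$ and $h\in\{-\delta,2\delta\}$ with $h-z_u(x)=a$.

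Then $72\,\delta^2Tr\ge1$.

*Proof.* Draw $u$ uniformly and independently of $X$, and put $z=z_u(X)$. By rotation invariance, $z$ is independent of $X$, and it is also independent of $u$. The variable $u^\top W$ has density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$, so $\mathbb E[1/z]=8$.

Under $\beta^{u,-\delta}$, every recommendation from $S$ is an error. The expected number of such recommendations, averaged over $u$, is therefore at most $T\,\mathbb E[r/(\delta+z)]\le8Tr$. By Jensen's inequality, the right side of (6) for the pair $\beta^{u,-\delta},\beta^{u,2\delta}$ has mean at most $\sqrt{18\delta^2Tr}$.

Now condition on $z\le\delta$. The vector $u$ remains uniform, and $X$ keeps law $P$ and stays independent of $z$. At $X$, the products in $S$ are worse than the others by at least $\delta$ in the first instance, and better by at least $\delta$ in the second. In each instance the mean error is thus at most $r/\delta\le1/4$. So the mean probabilities of recommending from $S$ differ by at least $1/2$. This gives $18\delta^2Tr\ge1/4$. ∎

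### E.2 Lower Bounds

Let $R$ be as in Appendix D.

**Part (a).** Take $S=\{1\}$, $a_0=8\epsilon$ and $r=6R/T$. If $\delta>1/2$, then $R\ge cT$ or $\epsilon>1/16$, and (9) completes the proof. Assume $\delta\le1/2$.

Fix $t,x,u$ and $h\in\{-\delta,2\delta\}$ such that $a=h-z_u(x)$ satisfies $|a|\ge\delta$. Consider the uniform belief on $\{\beta^{u,h},\beta^{a/2}\}\subset\mathcal B$. It is a product law, because only product 1 varies.

Let $i$ be suboptimal at $x$. If $i$ can be recommended, let $\pi$ be the posterior probability of $\beta^{u,h}$ given $I_t=i$. Then $\epsilon$-safety reads
$$(1+\pi)|a|/2\le3|a|/4+\epsilon .$$
So $\pi\le3/4$, which means $p_t(i\mid x;\beta^{u,h})\le3p_t(i\mid x;\beta^{a/2})$.

Lemma 3 therefore applies with $F(x,a)=3\,\mathrm{err}(x;\beta^{a/2})$. It yields $R\ge c\min\{\epsilon^{-2},T^{2/3}\}$. Combine this with (9).

**Part (b).** Take $S=[K-1]$. Fix $t,x$ and an instance with $\beta_K=0$ and $\mu_k(x)=a$ for all $k\in S$. Let $i,k\in S$. We claim that $p_t(i\mid x;\cdot)$ does not change when $\beta_k$ is replaced by any $\beta_k'$ with $x^\top\beta'_k=a$.

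Consider the following belief, which is neutral at $x$.

- Product $k$ has parameter $\beta_k+s\iota$ or $\beta_k'-s\iota$, with equal probability.
- The other products in $S$ keep their parameters.
- Product $K$ independently has parameter $(a/\gamma)\iota$ with probability $\gamma$, and zero otherwise.

If $i\ne k$, apply $0$-DBIC to the deviation from $i$ to $k$. If $i=k$, apply it to a deviation to another product in $S$, which exists because $K\ge3$. Multiply by the probability of recommending $i$ and let $\gamma\to0$.

Write $p$ for $p_t(i\mid x;\cdot)$ as a function of product $k$ alone. We obtain that $s\,[p(\beta_k+s\iota)-p(\beta_k'-s\iota)]$ is nonnegative for all real $s$ if $i=k$, and nonpositive for all real $s$ otherwise. Letting $s\to0$ from both sides proves the claim.

Replacing the products in $S$ one at a time gives $\mathrm{err}(x;\beta^{u,h})=\mathrm{err}(x;\beta^a)$ for $a=h-z_u(x)$. If $R>T/8$ we are done. Otherwise Lemma 3, with $F(x,a)=\mathrm{err}(x;\beta^a)$, $r=R/T$ and $a_0=0$, gives $R\ge cT^{2/3}$. ∎

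### E.3 Upper Bounds

A good-news mechanism meets both requirements. So (8) proves part (b), and part (a) for $\epsilon\le T^{-1/3}$.

For larger $\epsilon$, use two stages. First recommend uniformly for $n=\lceil C_3\epsilon^{-2}\log T\rceil$ rounds, where $C_3$ is a large constant. If some product's Gram matrix is not at least $n\phi_0I/(2K)$, stay uniform forever. This event is independent of $\beta$ and, by (7), has probability at most $1/T$.

Otherwise compute least squares estimates $\hat\beta_i$, and let
$$\mathcal A(x)=\{i:x^\top\hat\beta_i\ge\max_jx^\top\hat\beta_j-\epsilon/4\}.$$
In each later round, recommend uniformly with probability $1/T$. In the remaining rounds, run OFUL on the action sets $\mathcal A(x_t)$. For bounded features and parameters and sub-Gaussian noise, OFUL has regret $\tilde O(\sqrt T)$ against the best action in each set (Abbasi-Yadkori et al., 2011). This applies on $\mathcal B$, where $|\beta_i|\le\phi_0^{-1/2}$.

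Let $\xi=\max_i|x^\top(\hat\beta_i-\beta_i)|$. Given the design, each of these errors is centered Gaussian with variance at most $2KB^2/(n\phi_0)$. For $C_3$ large and all $\beta,x$,
$$\Pr(\xi>\epsilon/8)\le1/T,\qquad\mathbb E(2\xi-\epsilon/4)_+\le\epsilon/(2KT).$$
By the first bound, $\mathcal A(x)$ contains a best product except with probability $1/T$. So the regret is $\tilde O(\epsilon^{-2}+\sqrt T)$.

It remains to check safety after the first stage. Every $i\in\mathcal A(x)$ satisfies $G_i(x)\le\epsilon/2+(2\xi-\epsilon/4)_+$. Fix a belief and put $b=\max_j\mathbb E[\mu_j(x)-\mu_i(x)]\ge0$. The uniform recommendations are independent of $\beta$. Hence, given $x_t=x$,
$$\mathbb E\big[(\mu_j(x)-\mu_i(x))\mathbf 1\{I_t=i\}\big]\le\Big(b+\frac\epsilon2\Big)\Pr(I_t=i)+\frac\epsilon{2KT}\le(b+\epsilon)\Pr(I_t=i),$$
because $\Pr(I_t=i)\ge1/(KT)$. The mechanism is therefore $\epsilon$-safe. ∎
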